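\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\term}[1]{{\bfseries\itshape #1}}

\begin{document}

\title{\textbf{Antithetic variates that do not depend on the payoff}}
\author{Claude}
\date{Autonomous unpublished manuscript}
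\maketitle

\begin{abstract}
We study the estimator $\sum_{i=1}^{k}w_{i}f(A_{i}\xi)$ of $\E[f(\xi)]$, where $\xi$ is a standard normal vector in $\R^{N}$. The orthogonal matrices $A_{i}$ and the convex weights $w_{i}$ may be random, but depend neither on $\xi$ nor on $f$. The variance is that of the radial part of $f$ plus an excess. For fixed $N\geq2$, we construct rotations for which the excess is $O(k^{-1-2s/d})$, with $d=2\lceil N/2\rceil$, whenever $f$ has $s$ square integrable angular derivatives. Ordinary cubature on the rotation group gives $d=N(N-1)/2$. In the worst case over $f$, no choice of rotations does better than $d=2\lceil N/2\rceil-1$, and we attain this value for $N=2,3,4,7,8$. The general construction applies the Cayley transform to a lattice of Hermitian matrices obtained from a division algebra.
\end{abstract}

\section{Introduction}

The Monte Carlo price of a derivative is an estimate of an expectation $m=\E[f(\xi)]$, in which a standard normal vector $\xi\in\R^{N}$ drives the underlying assets and $f$ is the payoff. \term{Antithetic variates}, due to Hammersley and Morton \cite{HM}, lower the cost of this estimate by evaluating $f$ at several transforms of each simulated vector. Versions with many transforms or with unequal weights are studied in \cite{FH,Kawai}.

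Del Ba\~{n}o Rollin and L\'{a}zaro-Cam\'{\i} \cite{BL} proposed to take the transform from the whole orthogonal group $O(N)$. They average $f(\xi)$ and $f(A\xi)$, and they look for the best $A$ by simulated annealing. In their experiments the search takes far longer than the simulation it is meant to accelerate, and it has to be repeated for every new payoff. This suggests the opposite strategy: use many matrices, and choose them once for all payoffs. We therefore call \term{antithetic scheme of size $k$} a probability measure $\mu=\sum_{i=1}^{k}w_{i}\delta_{A_{i}}$ on $O(N)$, possibly random but independent of $\xi$, and we estimate $m$ by $T_{\mu}f(\xi)$, where
\begin{equation}
T_{\mu}f(x)=\sum_{i=1}^{k}w_{i}f(A_{i}x).\label{estimator}
\end{equation}
If all the $A_{i}$ lie in $SO(N)$, we speak of a \term{rotation scheme}.

Let $\bar{f}(r)$ be the mean of $f$ over the sphere of radius $r$. Given $\mu$ and $\Vert\xi\Vert$, the estimator has mean $\bar{f}(\Vert\xi\Vert)$. Hence it is unbiased, and
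\begin{equation}
\Var[T_{\mu}f(\xi)]=\Var[\bar{f}(\Vert\xi\Vert)]+\E\big[(T_{\mu}f(\xi)-\bar{f}(\Vert\xi\Vert))^{2}\big].\label{split}
\end{equation}
The first term is the same for all schemes. We call the second the \term{excess variance}, and write $\mathcal{V}_{s}(\mu)$ for its supremum over the payoffs whose angular Sobolev norm of order $s$ is at most one (see Subsection \ref{notation}). Our question is how fast $\mathcal{V}_{s}(\mu)$ can decay with $k$ when $N$ is fixed.

Independent Haar distributed matrices give the order $1/k$. So do the deterministic rotations of Lubotzky, Phillips, and Sarnak \cite{LPS} for $N=3$. To profit from smoothness one turns to randomised cubature. On a domain of dimension $d$ its optimal mean square error, which goes back to Bakhvalov (see \cite{Bakhvalov,Ullrich}), has order
\begin{equation}
k^{-1-2s/d}.\label{rate}
\end{equation}
Applied to the function $A\mapsto f(Ax)$ on $SO(N)$, it yields schemes with $d=N(N-1)/2$. A subgroup that is transitive on the sphere may replace $SO(N)$, but $d$ remains quadratic in $N$. We know of no better bound in the literature. By contrast, nodes placed freely on the sphere allow $d=N-1$. Spherical-radial rules \cite{GM,TKF} have this freedom, since they rotate a single good configuration at random. An antithetic scheme does not: the same matrices must turn a typical vector $x$, unknown in advance, into a good configuration $\{A_{i}x\}$.

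We prove that this constraint costs very little. For every $N\geq2$ and $s\geq0$, with $n=\lceil N/2\rceil$,
\begin{equation}
c\,k^{-1-\frac{2s}{2n-1}}\ \leq\ \inf_{\mu}\mathcal{V}_{s}(\mu)\ \leq\ C\,k^{-1-\frac{2s}{2n}},\label{main}
\end{equation}
where the infimum runs over the rotation schemes of size $k$ and the constants depend on $N$ and $s$. One sequence of schemes gives the upper bound for all $s$. In the two examples of \cite{BL}, the group has dimension $66$ and $276$, while (\ref{main}) gives $d=12$ and $d=24$. The cost is not always zero, however. For odd $N$ and $s>0$, the lower bound shows that rotations cannot reach the rate $d=N-1$ of the sphere.

The left-hand side of (\ref{main}) is the exact order for $N=2,3,4,7,8$. For the other $N$ we do not close the gap of one unit in $d$. For schemes that mix the two components of $O(N)$, our lower bound is the one with $d=N-1$.

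\subsection{Contents}

In Section \ref{section rules} we recall randomised lattice rules and show how they produce antithetic schemes. The method is that of Frolov \cite{Frolov}, as randomised by Krieg and Novak \cite{KN} and analysed by Ullrich \cite{Ullrich}, with a general polynomial in place of the product of the coordinates.

In Section \ref{section hermitian} we show that this polynomial can be the determinant on $n\times n$ Hermitian matrices. The lattice comes from a cyclic division algebra of the kind used in space-time coding \cite{ESK}. Oggier and Hassibi \cite{OH} have already combined such algebras with the Cayley transform, in order to obtain unitary matrices with invertible differences.

Section \ref{section cayley} contains the main observation. The differential operator $\det(\partial)$ has order $n$, but in Cayley coordinates it takes only two derivatives of the payoff.

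In Section \ref{section main} we deduce the upper bound in (\ref{main}), together with a deterministic version. Section \ref{section examples} treats the five special dimensions and the payoffs of \cite{BL}. The lower bounds are proved in Section \ref{section lower}. Two auxiliary lemmas are left to the Appendix.

\subsection{Notation\label{notation}}

We fix $N\geq2$ and put $n=\lceil N/2\rceil$. The unit sphere of $\R^{N}$ is $\Sp$, and $\sigma$ is its uniform probability measure. The space $\mathcal{Y}_{\ell}$ of spherical harmonics of degree $\ell$ has dimension at most $C(1+\ell)^{N-2}$. For $\phi=\sum_{\ell}\phi_{\ell}$ with $\phi_{\ell}\in\mathcal{Y}_{\ell}$, we set
\[
\Vert\phi\Vert_{H^{s}}^{2}=\sum_{\ell\geq0}(1+\ell)^{2s}\Vert\phi_{\ell}\Vert_{L^{2}(\sigma)}^{2}.
\]
The \term{angular Sobolev norm} of a payoff is given by $\Vert f\Vert_{s}^{2}=\E[\Vert f(\Vert\xi\Vert\,\cdot\,)\Vert_{H^{s}}^{2}]$. The quantity $\mathcal{V}_{s}(\mu)$ is then the smallest constant such that
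\begin{equation}
\E\Big[\big\Vert T_{\mu}\phi-\textstyle\int\phi\,d\sigma\big\Vert_{L^{2}(\sigma)}^{2}\Big]\leq\mathcal{V}_{s}(\mu)\,\Vert\phi\Vert_{H^{s}}^{2}\qquad\text{for all }\phi\in H^{s}.\label{sphere}
\end{equation}
To see this, condition on $\Vert\xi\Vert$ for one inequality, and take $f(x)=\phi(x/\Vert x\Vert)$ for the other. We work with (\ref{sphere}) from now on.

Matrices carry the Frobenius norm. The space $\Herm(n)$ of Hermitian matrices has real dimension $n^{2}$ and scalar product $\operatorname{trace}(Y\eta)$. For a polynomial $Q$ on a Euclidean space, $Q(\partial)$ is obtained by replacing orthonormal coordinates with the corresponding partial derivatives. The positive constants $c$ and $C$ may change from line to line. They never depend on the size of the scheme or on the function being integrated.

\section{Randomised lattice rules\label{section rules}}

A lattice rule is accurate when the Fourier transform of the integrand is small on the dual lattice. In this section we put this principle in the form needed later. Let $W$ be a Euclidean space of dimension $D$, and let $Q$ be a real homogeneous polynomial of degree $q\geq1$ on $W$.

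\subsection{Admissible lattices}

\begin{definition}
A random lattice $\mathcal{L}\subset W$ is \term{$Q$-admissible} if the following hold.

\begin{description}
\item[A1.] $\mathcal{L}$ is the image of a fixed lattice of full rank under a random element of a fixed compact subset of $GL(W)$.

\item[A2.] There are $c,C>0$ such that, for every Borel set $S\subset W\setminus\{0\}$,
\[
\E[\#(\mathcal{L}\cap S)]\leq C\vol\big(S\cap\{|Q|\geq c\}\big).
\]
\end{description}
\end{definition}

\begin{example}
\label{isotropic}\normalfont Let $Q(\zeta)=\Vert\zeta\Vert^{2}$ on $\R^{D}$ and $\mathcal{L}=rO\mathbb{Z}^{D}$, with $r\in[1,2]$ and $O\in O(D)$ uniform and independent. For $\eta\neq0$, the density of $rO\eta$ is at most $C\Vert\eta\Vert^{-D}$ and is supported on $\Vert\eta\Vert\leq\Vert\zeta\Vert\leq2\Vert\eta\Vert$. The sum of these densities over $\eta\in\mathbb{Z}^{D}\setminus\{0\}$ is bounded, and it vanishes for $\Vert\zeta\Vert<1$. Thus $\mathcal{L}$ is $Q$-admissible.
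\end{example}

Given a $Q$-admissible $\mathcal{L}$ and $\lambda\geq1$, let $\Lambda$ be the dual lattice of $\lambda\mathcal{L}$. Choose $u$ uniformly in $W/\Lambda$ and define
\[
I_{\lambda}(F)=\vol(W/\Lambda)\sum_{Y\in\Lambda+u}F(Y).
\]
The next estimate follows the argument of \cite[Section 3]{Ullrich}.

\begin{lemma}
\label{lemma rule}For every integer $j\geq0$ and every $F\in C_{c}^{\infty}(W)$,
\[
\E\Big[\big|I_{\lambda}(F)-\textstyle\int F\big|^{2}\Big]\leq C_{j}\,\lambda^{-D-2qj}\,\Vert Q(\partial)^{j}F\Vert_{L^{2}(W)}^{2}.
\]
\end{lemma}

\begin{proof}
Let $\widehat{F}(\zeta)=\int F(Y)e^{-2\pi i\langle\zeta,Y\rangle}dY$. As a function of $u$, the rule has Fourier coefficients $\widehat{F}(\lambda\eta)$, $\eta\in\mathcal{L}$. By Parseval's identity and \textbf{A2}, the mean square error is
\[
\E\sum_{\eta\in\mathcal{L}\setminus\{0\}}|\widehat{F}(\lambda\eta)|^{2}\leq C\lambda^{-D}\int_{|Q|\geq c\lambda^{q}}|\widehat{F}|^{2}\leq C\lambda^{-D}(c\lambda^{q})^{-2j}\int_{W}|Q^{j}\widehat{F}|^{2}.
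\]
Plancherel's theorem completes the proof.
\end{proof}

\subsection{From lattice rules to antithetics}

Consider finitely many smooth maps $\Phi_{a}:\Omega_{a}\rightarrow SO(N)$, defined on open subsets of $W$, and non-negative functions $w_{a}\in C_{c}^{\infty}(\Omega_{a})$. For $\phi\in C^{\infty}(\Sp)$ and $x\in\Sp$, write
\[
F_{a,x}(Y)=w_{a}(Y)\,\phi(\Phi_{a}(Y)x).
\]

\begin{theorem}
\label{transfer}Assume that a $Q$-admissible random lattice exists and that, for all $\phi\in C^{\infty}(\Sp)$,

\begin{description}
\item[B1.] $\sum_{a}\int_{W}F_{a,x}=\int\phi\,d\sigma$ for every $x\in\Sp$, and

\item[B2.] $\int_{\Sp}\Vert Q(\partial)^{j}F_{a,x}\Vert_{L^{2}(W)}^{2}\,d\sigma(x)\leq C_{j}\Vert\phi\Vert_{H^{2j}}^{2}$ for every $a$ and every integer $j\geq0$.
\end{description}

\noindent Then there are rotation schemes $\mu_{k}$ of size $k$ such that $\mathcal{V}_{s}(\mu_{k})\leq C_{s}k^{-1-qs/D}$ for all $k\geq1$ and $s\geq0$.
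\end{theorem}

\begin{proof}
By \textbf{A1}, the points of $\Lambda$ are $c/\lambda$-separated, and $\Lambda$ has a fundamental domain of diameter at most $C/\lambda$. Hence at most $C_{0}\lambda^{D}$ pairs $(a,Y)$ with $Y\in\Lambda+u$ satisfy $w_{a}(Y)>0$. Moreover, the Riemann sum $Z=\sum_{a}I_{\lambda}(w_{a})$ differs by at most $C/\lambda$ from $\sum_{a}\int w_{a}$, which equals $1$ by \textbf{B1}. So $Z\geq1/2$ once $\lambda$ exceeds a deterministic constant $\lambda_{0}$. For such $\lambda$, define the scheme
\begin{equation}
\mu=\frac{\vol(W/\Lambda)}{Z}\sum_{a}\sum_{Y\in\Lambda+u}w_{a}(Y)\,\delta_{\Phi_{a}(Y)}.\label{scheme}
\end{equation}

Since $T_{\mu}$ preserves constants, we may assume in (\ref{sphere}) that $\int\phi\,d\sigma=0$. By density we may also take $\phi$ smooth. Then \textbf{B1} gives
\[
T_{\mu}\phi(x)=\frac{1}{Z}\sum_{a}\Big(I_{\lambda}(F_{a,x})-\int_{W}F_{a,x}\Big).
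\]
Lemma \ref{lemma rule} and \textbf{B2} now yield $\mathcal{V}_{s}(\mu)\leq C_{s}\lambda^{-D-qs}$ for $s=0,2,4,\ldots$ By (\ref{sphere}), $\mathcal{V}_{s}(\mu)^{1/2}$ is the norm of a linear operator from the weighted $\ell^{2}$ space $H^{s}$ to a fixed Hilbert space. Interpolation extends the bound to all $s\geq0$.

Finally, take $\lambda=(k/C_{0})^{1/D}$, adding zero weights if necessary. For the finitely many $k$ for which this $\lambda$ is too small, use $\mu_{k}=\delta_{\Id}$.
\end{proof}

For $Q=\Vert\cdot\Vert^{2}$, hypothesis \textbf{B2} is just the chain rule (Lemma \ref{chain}). Charts of $SO(N)$ then give the rate (\ref{rate}) with $d=N(N-1)/2$. In general the theorem gives $d=2D/q$, so we look for a polynomial of large degree for which \textbf{B2} still holds.

\section{Lattices of Hermitian matrices\label{section hermitian}}

We now take $W=\Herm(n)$ and $Q=\det$, so that $2D/q=2n$. By Lemma \ref{arithmetic} in the Appendix, there is a lattice $L_{0}\subset\Herm(n)$ of full rank with
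\begin{equation}
|\det\eta|\geq1\qquad\text{for all }\eta\in L_{0}\setminus\{0\}.\label{nvd}
\end{equation}
To randomise it we use the action $g\cdot\zeta=g\zeta g^{\ast}$ of $GL(n,\C)$. This action multiplies determinants by $|\det g|^{2}$ and volumes by $|\det g|^{2n}$. Let $\mathcal{G}=\{g:\Vert g-\Id\Vert\leq1/2\}$, and let $dg$ be a Haar measure on $GL(n,\C)$.

\begin{theorem}
\label{admissible}If $g$ is drawn from the normalised restriction of $dg$ to $\mathcal{G}$, then the lattice $g\cdot L_{0}$ is $\det$-admissible.
\end{theorem}

\begin{proof}
Only \textbf{A2} requires an argument. For a compact set $\mathcal{K}\subset GL(n,\C)$, define a measure on $\Herm(n)\setminus\{0\}$ by
\[
\rho_{\mathcal{K}}(S)=\int_{\mathcal{K}}\#(g\cdot L_{0}\cap S)\,dg.
\]
By (\ref{nvd}), $\rho_{\mathcal{G}}$ is carried by $\{|\det|\geq4^{-n}\}$. It is enough to show that every $\zeta$ in this set has a neighbourhood on which $\rho_{\mathcal{G}}\leq C\vol$, with $C$ independent of $\zeta$.

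We start near one of the finitely many matrices $J=\operatorname{diag}(\pm1,\ldots,\pm1)$. Let $\mathcal{T}$ be the group of upper triangular matrices with positive diagonal. It has real dimension $n^{2}$, and we give it the Lebesgue measure $db$. The derivative of $b\mapsto b^{-1}\cdot J$ at the identity is $\beta\mapsto-(\beta J+J\beta^{\ast})$, which is bijective. By the inverse function theorem with parameters, the maps $b\mapsto b^{-1}\cdot\zeta^{\prime}$, for $\zeta^{\prime}$ in a ball $B^{\prime}$ around $J$, are injective on a common neighbourhood of the identity, with Jacobians bounded away from zero. Inside it choose a compact neighbourhood $\mathcal{T}_{0}\subset\mathcal{T}\cap\mathcal{G}$ of the identity, and choose a ball $B$ around $J$, such that $\mathcal{T}_{0}\cdot B\subset B^{\prime}$. We may assume $0\notin B^{\prime}$. A change of variables gives
\begin{equation}
\int_{\mathcal{T}_{0}}\mathbf{1}_{b\cdot S}(\zeta^{\prime})\,db\leq C\vol(S)\,\mathbf{1}_{B^{\prime}}(\zeta^{\prime})\label{smear}
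\end{equation}
for all Borel sets $S\subset B$ and all $\zeta^{\prime}\in\Herm(n)$.

Now write $\zeta=h\cdot J$, where $h=U\operatorname{diag}(h_{1},\ldots,h_{n})$, $U$ is unitary, and $0<h_{1}\leq\cdots\leq h_{n}$. Conjugation by the diagonal factor multiplies the $(i,j)$ entry of a matrix by $h_{i}/h_{j}$, which is at most $1$ for $i\leq j$. Therefore $hbh^{-1}\in\mathcal{G}$ for every $b\in\mathcal{T}_{0}$, however badly conditioned $\zeta$ may be. With $\mathcal{K}=\mathcal{G}\mathcal{G}$, the invariance of $dg$ gives
\[
\rho_{\mathcal{G}}(h\cdot S)\leq\rho_{\mathcal{K}}\big(hbh^{-1}\cdot(h\cdot S)\big)=\rho_{\mathcal{K}}\big(h\cdot(b\cdot S)\big).
\]
Integrating over $b\in\mathcal{T}_{0}$ and using (\ref{smear}), we obtain
\[
\rho_{\mathcal{G}}(h\cdot S)\leq C\vol(S)\,\rho_{\mathcal{K}}(h\cdot B^{\prime}).
\]

It remains to count lattice points. Note that $|\det h|^{2}=|\det\zeta|$. For $g\in\mathcal{K}$, the non-zero elements of the lattice $h^{-1}g\cdot L_{0}$ have determinant at least $c/|\det\zeta|$ in absolute value, and hence norm at least $c|\det\zeta|^{-1/n}$. The number of points of this lattice in $B^{\prime}$ is therefore at most
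\[
C\big(1+|\det\zeta|^{1/n}\big)^{n^{2}}\leq C|\det\zeta|^{n}.
\]
It follows that $\rho_{\mathcal{G}}(h\cdot S)\leq C|\det\zeta|^{n}\vol(S)=C\vol(h\cdot S)$. This is the required bound on the neighbourhood $h\cdot B$ of $\zeta$.
\end{proof}

\section{The Cayley transform\label{section cayley}}

We next need a map from $\Herm(n)$ to $SO(N)$ that satisfies \textbf{B2} with $Q=\det$. Regard $\C^{n}$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}(x^{\ast}y)$, and let $e$ be the last vector of its standard complex basis. We identify
\[
\R^{N}=\C^{n}\quad\text{if }N=2n,\qquad\R^{N}=e^{\perp}=\C^{n-1}\oplus\R\,ie\quad\text{if }N=2n-1.
\]
Let $\Pi$ be the orthogonal projection of $\C^{n}$ onto $\R^{N}$. For $Y\in\Herm(n)$, the real linear map $X_{Y}v=\Pi(iYv)$ of $\R^{N}$ is skew-symmetric. We will use its \term{Cayley transform} and the associated real determinant,
\[
\mathcal{C}(Y)=(\Id+X_{Y})(\Id-X_{Y})^{-1}\in SO(N),\qquad\Delta(Y)=\det(\Id-X_{Y})\geq1.
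\]

It is classical that $\det(\Id-iY)^{-1}$ is the Fourier transform of a Wishart law, carried by the Hermitian matrices of rank one. The following lemma is a variant of this fact that includes an arbitrary function on the sphere.

\begin{lemma}
\label{annihilate}Let $\phi\in C^{\infty}(\Sp)$, $x\in\Sp$, and $G(Y)=\phi(\mathcal{C}(Y)x)/\Delta(Y)$. If a homogeneous polynomial $R$ on $\Herm(n)$ vanishes on all matrices of rank at most two, then $R(\partial)G=0$.
\end{lemma}

\begin{proof}
Extend $\phi$ to a function in $C_{c}^{\infty}(\R^{N})$. Let $\kappa_{\varepsilon}$ be the density of $\mathcal{N}(0,\varepsilon\Id_{N})$, and put
\[
G_{\varepsilon}(Y)=\int_{\R^{N}}\phi(2v-x)\,\kappa_{\varepsilon}\big((\Id-X_{Y})v-x\big)\,dv.
\]
We have $\mathcal{C}(Y)x=2(\Id-X_{Y})^{-1}x-x$. The substitution $z=(\Id-X_{Y})v-x$ thus shows that $G_{\varepsilon}\rightarrow G$ pointwise and boundedly as $\varepsilon\rightarrow0$, and hence as distributions. On the other hand, by Fourier inversion,
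\[
G_{\varepsilon}(Y)=\frac{1}{(2\pi)^{N}}\iint\phi(2v-x)\,e^{-\varepsilon\Vert\theta\Vert^{2}/2+i\langle\theta,v-x\rangle}\,e^{-i\langle\theta,X_{Y}v\rangle}\,d\theta\,dv,
\]
and we may differentiate under the integral sign. For $\theta,v\in\R^{N}\subset\C^{n}$,
\[
\langle\theta,X_{Y}v\rangle=\operatorname{Re}(i\theta^{\ast}Yv)=\operatorname{trace}(Y\eta),\qquad\eta=\tfrac{i}{2}(v\theta^{\ast}-\theta v^{\ast}).
\]
The matrix $\eta$ is Hermitian of rank at most two. So $R(\partial)$ multiplies the integrand by $(-i)^{\deg R}R(\eta)=0$. Thus $R(\partial)G_{\varepsilon}=0$, and we let $\varepsilon\rightarrow0$.
\end{proof}

\begin{theorem}
\label{order two}Let $A,B\in SO(N)$ and $w\in C_{c}^{\infty}(\Herm(n))$. Then the map $\Phi(Y)=A\,\mathcal{C}(Y)B$ and the weight $w$ satisfy \textbf{B2} with $Q=\det$.
\end{theorem}

\begin{proof}
Replacing $\phi$ by $\phi(A\,\cdot)$ and $x$ by $Bx$, we may take $A=B=\Id$. The function to be differentiated is then $(w\Delta)G$, with $G$ as in Lemma \ref{annihilate}. Leibniz's formula gives
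\begin{equation}
\det(\partial)^{j}\big((w\Delta)G\big)=\sum_{|\alpha|\leq nj}\frac{\partial^{\alpha}(w\Delta)}{\alpha!}\,R_{\alpha}(\partial)G,\qquad R_{\alpha}=\partial^{\alpha}({\det}^{j}).\label{leibniz}
\end{equation}
The polynomial $R_{\alpha}$ is homogeneous of degree $nj-|\alpha|$. Suppose that this degree exceeds $2j$, that is, $|\alpha|<(n-2)j$. At a matrix of rank at most two, the determinant vanishes to order at least $n-2$, and its $j$th power to order at least $(n-2)j$. Hence $R_{\alpha}$ vanishes at all such matrices, and $R_{\alpha}(\partial)G=0$ by Lemma \ref{annihilate}.

Only derivatives of $G$ of order at most $2j$ survive in (\ref{leibniz}). The right-hand side is therefore a linear combination of the functions $\partial_{Y}^{\beta}[\phi(\mathcal{C}(Y)x)]$ with $|\beta|\leq2j$. Its coefficients are smooth, compactly supported, and independent of $\phi$ and $x$. Lemma \ref{chain} now gives \textbf{B2}.
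\end{proof}

\section{Universal antithetic schemes\label{section main}}

We still have to arrange hypothesis \textbf{B1}, which asks for a law on $SO(N)$ that sends every fixed unit vector to a uniform one. For even $N$ the Haar measure of $U(n)$ will do. For odd $N$ we pass from $U(n)$ to $O(N)$ by a linear fractional map, of the type used by Neretin \cite{Neretin} to relate classical groups of consecutive sizes.

\begin{lemma}
\label{uniform}There are finitely many $A_{a},B_{a}\in SO(N)$ and non-negative $w_{a}\in C_{c}^{\infty}(\Herm(n))$ such that \textbf{B1} holds for $\Phi_{a}(Y)=A_{a}\mathcal{C}(Y)B_{a}$.
\end{lemma}

\begin{proof}
The unitary Cayley transform $\mathcal{C}_{0}(Y)=(\Id+iY)(\Id-iY)^{-1}$ is a diffeomorphism of $\Herm(n)$ onto the open set $\mathcal{O}\subset U(n)$ of matrices without the eigenvalue $-1$. Let $dU$ be the Haar probability measure of $U(n)$.

If $N=2n$, then $\mathcal{C}=\mathcal{C}_{0}$ and $\int\phi(Ux)\,dU=\int\phi\,d\sigma$. Cover $U(n)$ by finitely many sets $A_{a}\mathcal{O}$ and take a subordinate smooth partition of unity. Writing each piece of the integral in the coordinate $Y$ gives the result.

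Let now $N=2n-1$, so that $n\geq2$, and put $e^{\prime}=ie\in\Sp$. The stabiliser $K=U(n-1)$ of $e$ acts on $\R^{N}$ by rotations. It fixes $e^{\prime}$ and is transitive on the unit vectors of $\R^{N}$ orthogonal to $e^{\prime}$. Suppose that $U\in U(n)$ and $Ue\neq-e$. For $x\in\R^{N}$ there is a unique real $t$, namely $t=-\langle Ux,e\rangle/(1+\langle Ue,e\rangle)$, such that
\begin{equation}
U(x+te)=y-te\qquad\text{with }y\in\R^{N}.\label{upsilon}
\end{equation}
Then $\Vert y\Vert=\Vert x\Vert$, so $y=\Upsilon(U)x$ defines an orthogonal matrix $\Upsilon(U)$ that depends smoothly on $U$. It satisfies
\begin{equation}
\Upsilon(AU)=A\Upsilon(U)\quad\text{for }A\in K,\qquad\Upsilon(\mathcal{C}_{0}(Y))=\mathcal{C}(Y).\label{upsilon rules}
\end{equation}
The first identity follows by applying $A$ to (\ref{upsilon}). For the second, let $v=(\Id-X_{Y})^{-1}x$ and write $iYv=X_{Y}v-te$. Then $(\Id-iY)v=x+te$ and $(\Id+iY)v=\mathcal{C}(Y)x-te$, which is (\ref{upsilon}).

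Consider the map $z(U)=\Upsilon(U)^{-1}e^{\prime}$, which is invariant under left multiplication by $K$. We have
\[
z(\mathcal{C}_{0}(Y))=\mathcal{C}(-Y)e^{\prime}=e^{\prime}+2\Pi(Ye)+O(\Vert Y\Vert^{2}).
\]
The vectors $\Pi(Ye)$ fill $\C^{n-1}$, the tangent space of $\Sp$ at $e^{\prime}$. So the set of points of $K\mathcal{O}$ at which $z$ is a submersion is a left $K$-invariant open neighbourhood of the identity. Choose a smooth left $K$-invariant function $\psi\geq0$ with compact support in this set and $\psi(\Id)>0$. The image of $\psi\,dU$ under $z$ has a smooth density $p$ with respect to $\sigma$, and $p(e^{\prime})>0$.

By compactness, there are finitely many $B_{b}\in SO(N)$ such that $S(y)=\sum_{b}p(B_{b}y)$ is positive on $\Sp$. Set $\psi_{b}(U)=\psi(U)/S(B_{b}^{-1}z(U))$. These functions are smooth and left $K$-invariant. For every continuous $g$ on $\Sp$,
\begin{equation}
\sum_{b}\int\psi_{b}(U)\,g(B_{b}^{-1}z(U))\,dU=\int\frac{\sum_{b}p(B_{b}y)}{S(y)}\,g(y)\,d\sigma(y)=\int g\,d\sigma.\label{pole}
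\end{equation}
The average of $\phi$ over $K$ has the form $y\mapsto\phi^{K}(\langle y,e^{\prime}\rangle)$. Also, $\langle\Upsilon(U)B_{b}x,e^{\prime}\rangle=\langle x,B_{b}^{-1}z(U)\rangle$. Using first the invariance under $K$ and then (\ref{pole}), we find
\begin{align*}
\sum_{b}\int\psi_{b}(U)\,\phi(\Upsilon(U)B_{b}x)\,dU & =\sum_{b}\int\psi_{b}(U)\,\phi^{K}(\langle x,B_{b}^{-1}z(U)\rangle)\,dU\\
& =\int\phi^{K}(\langle x,y\rangle)\,d\sigma(y)=\int\phi\,d\sigma.
\end{align*}
Finally, cover the support of $\psi$ by finitely many sets $A\mathcal{O}$ with $A\in K$, and use a partition of unity as before. In the chart $U=A\,\mathcal{C}_{0}(Y)$ we have $\Upsilon(U)B_{b}=A\,\mathcal{C}(Y)B_{b}$ by (\ref{upsilon rules}). The last display thus takes the form \textbf{B1}.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{main theorem}For every $N\geq2$ there are random rotation schemes $\mu_{k}$ of size $k$, $k\geq1$, such that for all $s\geq0$ and all payoffs $f$ with $\Vert f\Vert_{s}<\infty$,
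\[
\Var[T_{\mu_{k}}f(\xi)]\leq\Var[\bar{f}(\Vert\xi\Vert)]+C_{N,s}\,k^{-1-2s/d}\,\Vert f\Vert_{s}^{2}.
\]
Here $d=N$ if $N$ is even, and $d=N+1$ if $N$ is odd.
\end{theorem}

\begin{proof}
Apply Theorem \ref{transfer} with $W=\Herm(n)$ and $Q=\det$, so that $D=n^{2}$ and $q=n$. Theorem \ref{admissible} provides the lattice, Lemma \ref{uniform} gives \textbf{B1}, and Theorem \ref{order two} gives \textbf{B2}. Hence $\mathcal{V}_{s}(\mu_{k})\leq Ck^{-1-s/n}$, and we conclude by (\ref{split}).
\end{proof}

The matrices can also be frozen. This gives fixed rotations that turn every unit vector into an almost exact cubature formula.

\begin{corollary}
\label{deterministic}Let $N\geq2$ and $n=\lceil N/2\rceil$.

\begin{description}
\item[(i)] For $s\geq n$ and $k\geq1$, there is a deterministic rotation scheme $\mu$ of size $k$ with $\mathcal{V}_{s}(\mu)\leq C_{N,s}k^{-s/n}$.

\item[(ii)] Let $\varepsilon,M>0$. For all large $t$, there is a deterministic rotation scheme $\mu$ of size at most $t^{2n+\varepsilon}$ such that every polynomial $\phi$ of degree at most $t$ satisfies
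\[
\max_{x\in\Sp}\Big|T_{\mu}\phi(x)-\int\phi\,d\sigma\Big|\leq t^{-M}\Vert\phi\Vert_{L^{2}(\sigma)}.
\]
\end{description}
\end{corollary}

\begin{proof}
(i) For each realisation of $\mu_{k}$, the best constant in (\ref{sphere}) is at most the squared Hilbert-Schmidt norm
\[
\sum_{\ell\geq1}(1+\ell)^{-2s}\Vert T_{\mu_{k}}|_{\mathcal{Y}_{\ell}}\Vert_{HS}^{2}.
\]
Its expectation is at most $\mathcal{V}_{s-n}(\mu_{k})\sum_{\ell}(1+\ell)^{-2n}\dim\mathcal{Y}_{\ell}$. The series converges because $2n\geq N$, and $\mathcal{V}_{s-n}(\mu_{k})\leq Ck^{-s/n}$. Some realisation does not exceed the expectation.

(ii) The function $T_{\mu}\phi-\int\phi\,d\sigma$ lies in $\bigoplus_{\ell\leq t}\mathcal{Y}_{\ell}$. By the addition theorem, its maximum is at most $Ct^{(N-1)/2}$ times its $L^{2}$ norm. By (i), that norm is at most $Ck^{-s/2n}t^{s}\Vert\phi\Vert_{L^{2}(\sigma)}$. Take $k=\lfloor t^{2n+\varepsilon}\rfloor$, and $s\geq n$ so large that $s\varepsilon/2n>M+(N-1)/2$.
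\end{proof}

\begin{remark}
\normalfont\ 

\begin{enumerate}
\item If $f$ is positively homogeneous of degree $r\geq0$, it can be replaced by $\E[\Vert\xi\Vert^{r}]f(x/\Vert x\Vert)$ without changing $m$. The radial term then vanishes, and Theorem \ref{main theorem} bounds the whole variance.

\item One might try to avoid number theory by applying Example \ref{isotropic} to a smooth family $\Phi$ of rotations with only $D\approx N$ parameters. Suppose that, at some parameter value, $Y\mapsto\Phi(Y)x$ is a submersion for every $x$. Then $D$ Killing fields span all the tangent spaces of $\R P^{N-1}$, so the tangent bundle has a complement of rank $D-N+1$ in a trivial bundle. When $N-1$ is a power of two, the Stiefel-Whitney classes force $D\geq2N-3$ (see \cite[\S4]{MS}). Theorem \ref{main theorem} goes below this value for $N=9,17,33,\ldots$
\end{enumerate}
\end{remark}

\section{Examples\label{section examples}}

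We first treat five dimensions in which small smooth families do exist. We then return to the payoffs of \cite{BL}.

\subsection{Complex numbers, quaternions, and octonions}

\begin{theorem}
\label{special}If $N\in\{2,3,4,7,8\}$, there are random rotation schemes $\mu_{k}$ of size $k$ with $\mathcal{V}_{s}(\mu_{k})\leq C_{s}k^{-1-2s/(2n-1)}$ for all $k\geq1$ and $s\geq0$.
\end{theorem}

\begin{proof}
Let $\mathbb{A}$ be the normed division algebra of dimension $2n\in\{2,4,8\}$, and let $\Sigma$ be its unit sphere, of dimension $2n-1$. We will find a smooth map $\Phi:\Sigma\rightarrow SO(N)$ and a smooth probability density on $\Sigma$ under which $\Phi(a)x$ is uniform for every $x\in\Sp$. A finite atlas and a partition of unity on $\Sigma$ then give \textbf{B1}, and Lemma \ref{chain} gives \textbf{B2} for $Q=\Vert\cdot\Vert^{2}$. The result follows from Example \ref{isotropic} and Theorem \ref{transfer}.

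For $N=2,4,8$, take $\R^{N}=\mathbb{A}$, $\Phi(a)x=ax$, and the uniform density. The vector $ax$ is uniform because $a\mapsto ax$ is an isometry.

For $N=3,7$, take $\R^{N}=\operatorname{Im}\mathbb{A}$, $\Phi(a)x=ax\bar{a}$, and the density proportional to $(\operatorname{Re}a)^{N-3}$. Fix $x$ and write $a=a_{0}+a_{1}x+p$, with $p$ orthogonal to $1$ and $x$. The elements $x$ and $p$ anticommute and generate an associative subalgebra, so
\[
ax\bar{a}=(1-2t)x+2(a_{1}p-a_{0}xp),\qquad t=\Vert p\Vert^{2}=1-a_{0}^{2}-a_{1}^{2}.
\]
Given $(a_{0},a_{1})$, the direction of $p$ is uniform in $\{1,x\}^{\perp}$. The map $p\mapsto xp$ is an orthogonal complex structure on this space, so the direction of $a_{1}p-a_{0}xp$ is uniform as well. It remains to find the law of $t$. Under the uniform measure on $\Sigma$, its density is proportional to $t^{(N-3)/2}$, and the conditional mean of $a_{0}^{N-3}$ given $t$ is proportional to $(1-t)^{(N-3)/2}$. Under the chosen measure, $r=1-2t$ therefore has density proportional to $(1-r^{2})^{(N-3)/2}$. This is the law of $\langle x,y\rangle$ for $y$ uniform on $\Sp$.

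In both cases $\Phi$ takes values in $SO(N)$, because $\Sigma$ is connected and $\Phi(1)=\Id$.
\end{proof}

\subsection{Two payoffs}

A locally Lipschitz payoff satisfies
\[
\Vert f\Vert_{1}^{2}\leq C\E\big[f(\xi)^{2}+\Vert\xi\Vert^{2}\Vert\nabla f(\xi)\Vert^{2}\big].
\]
The right-hand side is finite for the Asian call and for the option on a covariance swap considered in \cite{BL}, since these payoffs and their gradients grow at most exponentially. Table 1 lists the orders of the excess variance for $s=1$. The last column is the bound of the next section. It concerns the worst payoff in the class, not these two contracts.
\[
\fbox{$
\begin{array}{rcccc}
& N & \text{Cubature on }SO(N) & \text{Theorem \ref{main theorem}} & \text{Lower bound}\\
\text{Asian call} & 12 & k^{-1-2/66} & k^{-1-2/12} & k^{-1-2/11}\\
\text{Covariance option} & 24 & k^{-1-2/276} & k^{-1-2/24} & k^{-1-2/23}
\end{array}$}
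\]

\begin{center}
{\small Table 1: Bounds on the excess variance for one angular derivative}
\end{center}

These are asymptotic statements. We have not estimated the dependence of the constants on $N$, and we claim no gain at the sample sizes used in practice.

\section{Lower bounds\label{section lower}}

We now show that the rate in Theorem \ref{special} is optimal among rotation schemes, and that for such schemes the value of $d$ in Theorem \ref{main theorem} can be lowered by at most one. The proof uses the linear programming method of Delsarte, Goethals, and Seidel \cite{DGS}, applied to the characters of the spaces $\mathcal{Y}_{\ell}$. The gain in odd dimensions comes from the fact that every rotation there has an axis.

\begin{theorem}
\label{lower}Let $N\geq2$ and $s\geq0$, and let $\mu$ be an antithetic scheme of size $k$, random or not.

\begin{description}
\item[(i)] We have $\mathcal{V}_{s}(\mu)\geq c_{N,s}\,k^{-1-2s/(N-1)}$.

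\item[(ii)] If $N$ is odd and all the matrices of $\mu$ have the same determinant, then $\mathcal{V}_{s}(\mu)\geq c_{N,s}\,k^{-1-2s/N}$.
\end{description}
\end{theorem}

\begin{proof}
Let $\chi_{\ell}$ be the character of $O(N)$ on $\mathcal{Y}_{\ell}$, and set
\[
a_{\ell}=\E\big[\Vert T_{\mu}|_{\mathcal{Y}_{\ell}}\Vert_{HS}^{2}\big]=\E\sum_{i,j}w_{i}w_{j}\,\chi_{\ell}(A_{i}A_{j}^{-1}).
\]
Then $a_{0}=1$. Summing (\ref{sphere}) over an orthonormal basis of $\mathcal{Y}_{\ell}$ gives
\begin{equation}
a_{\ell}\leq C\,\mathcal{V}_{s}(\mu)\,(1+\ell)^{2s+N-2},\qquad\ell\geq1.\label{al}
\end{equation}

Put $\delta=0$ in case (i), $\delta=1$ in case (ii), and $d=N-1+\delta$. We claim that for $0<u\leq1$ there is a function $\Psi_{u}=\sum_{\ell}b_{\ell}(u)\chi_{\ell}$, non-negative at all the matrices $A_{i}A_{j}^{-1}$, such that
\begin{equation}
0\leq b_{\ell}(u)\leq C(1+\ell)^{\delta}e^{-\ell u}\qquad\text{and}\qquad\Psi_{u}(\Id)\geq cu^{-d}.\label{test}
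\end{equation}

The characters of the spaces of homogeneous polynomials have the generating function $1/\det(\Id-rA)$. Each of these spaces is the direct sum of its harmonic part and the multiples of $\Vert x\Vert^{2}$. Hence
\begin{equation}
\sum_{\ell\geq0}\chi_{\ell}(A)\,r^{\ell}=\frac{1-r^{2}}{\det(\Id-rA)}>0,\qquad0<r<1.\label{molien}
\end{equation}
In case (i) we take this function with $r=e^{-u}$.

In case (ii) the matrices $A_{i}A_{j}^{-1}$ lie in $SO(2n-1)$. An element $A$ of this group has eigenvalues $1,e^{\pm i\theta_{1}},\ldots,e^{\pm i\theta_{n-1}}$. The eigenvalue $1$ cancels the factor $1-r$ in (\ref{molien}), and with $\nu=(N-2)/2$ we obtain
\[
\frac{1}{\cosh(u/2)}\sum_{\ell\geq0}\chi_{\ell}(A)\,e^{-(\ell+\nu)u}=2^{2-n}\prod_{j=1}^{n-1}\frac{1}{\cosh u-\cos\theta_{j}}.
\]
The right-hand side decreases in $u$. Let $\Psi_{u}(A)\geq0$ be minus its derivative. Then
\[
b_{\ell}(u)=\frac{\ell+\nu+\frac{1}{2}\tanh(u/2)}{\cosh(u/2)}\,e^{-(\ell+\nu)u},\qquad\Psi_{u}(\Id)=\frac{2^{2-n}(n-1)\sinh u}{(\cosh u-1)^{n}}\geq cu^{-N},
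\]
which proves the claim.

We now keep only the terms with $i=j$, and use $\sum_{i}w_{i}^{2}\geq1/k$. By (\ref{al}) and (\ref{test}),
\[
\frac{cu^{-d}}{k}\leq\E\sum_{i,j}w_{i}w_{j}\Psi_{u}(A_{i}A_{j}^{-1})=\sum_{\ell\geq0}b_{\ell}(u)a_{\ell}\leq C+C\,\mathcal{V}_{s}(\mu)\,u^{-2s-d}.
\]
We may assume that $c\leq C$. The choice $u=(c/(2Ck))^{1/d}$ makes the left-hand side equal to $2C$. It follows that $\mathcal{V}_{s}(\mu)\geq u^{2s+d}$, which is a constant multiple of $k^{-1-2s/d}$.
\end{proof}

Theorems \ref{main theorem} and \ref{lower} together prove (\ref{main}). Two questions remain open. The first is whether $d=2n-1$ can be attained in any dimension other than those of Theorem \ref{special}. The second is whether, for odd $N$, the use of both components of $O(N)$ can bring $d$ below $N$.

\appendix

\section{Appendix}

We collect here two standard facts used above. The first is the chain rule estimate.

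\begin{lemma}
\label{chain}Let $\Phi:\Omega\rightarrow SO(N)$ be smooth on an open subset of a Euclidean space, and let $\Omega_{0}\subset\Omega$ be compact. For every multi-index $\beta$ there is $C>0$ such that, for all $\phi\in C^{\infty}(\Sp)$,
\[
\int_{\Sp}\int_{\Omega_{0}}\big|\partial_{Y}^{\beta}[\phi(\Phi(Y)x)]\big|^{2}\,dY\,d\sigma(x)\leq C\Vert\phi\Vert_{H^{|\beta|}}^{2}.
\]
\end{lemma}

\begin{proof}
A first derivative of $\phi(\Phi(Y)x)$ equals $(Z\phi)(\Phi(Y)x)$, where $Z$ is the vector field on $\Sp$ defined by the skew-symmetric matrix $(\partial\Phi)\Phi^{-1}$. It is a combination of the fields $Z_{ij}=y_{i}\partial_{j}-y_{j}\partial_{i}$ with coefficients that are smooth in $Y$. By induction, the derivative of order $\beta$ is a combination, with such coefficients, of products of at most $|\beta|$ of these fields, applied to $\phi$ and evaluated at $\Phi(Y)x$. Each $Z_{ij}$ preserves $\mathcal{Y}_{\ell}$ and has norm at most $\ell$ there. Since $\Phi(Y)$ preserves $\sigma$, integrating first in $x$ gives the bound.
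\end{proof}

The second is the existence of the lattice $L_{0}$. The use of an element $\pi/\bar{\pi}$ of modulus one is taken from \cite{ESK}; compare also \cite{OH}.

\begin{lemma}
\label{arithmetic}For every $n\geq1$, there is a lattice $L_{0}\subset\Herm(n)$ of full rank whose non-zero elements have non-zero integer determinant.
\end{lemma}

\begin{proof}
By Dirichlet's theorem, we can choose a prime $p_{0}\equiv1\pmod{2n}$, and then a prime $p\equiv1\pmod{4}$ that is a primitive root modulo $p_{0}$. The subfield $\mathbb{K}$ of degree $n$ of the $p_{0}$th cyclotomic field is real and cyclic over $\Q$, and $p$ is inert in it. The field $\mathbb{L}=\mathbb{K}(i)$ is cyclic of degree $n$ over $\Q(i)$. A generator $\tau$ of this Galois group commutes with complex conjugation.

Factor $p=\pi\bar{\pi}$ in $\mathbb{Z}[i]$ and put $\gamma=\pi/\bar{\pi}$. A prime of $\mathbb{L}$ above $\pi$ has a residue field containing $\mathbb{F}_{p^{n}}$, so $\pi$ is inert in $\mathbb{L}$. Every norm from $\mathbb{L}^{\times}$ to $\Q(i)$ thus has $\pi$-adic valuation divisible by $n$. In particular, none of $\gamma,\ldots,\gamma^{n-1}$ is a norm.

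For $a\in\mathbb{L}$, let $[a]=\operatorname{diag}(a,\tau a,\ldots,\tau^{n-1}a)$. Define a unitary matrix $\Gamma$ by $\Gamma e_{j}=e_{j+1}$ for $j<n$ and $\Gamma e_{n}=\gamma e_{1}$. Then $[a]\Gamma=\Gamma[\tau a]$ and $\Gamma^{n}=\gamma\Id$, so
\[
\mathcal{D}=\Big\{\sum_{j=0}^{n-1}\Gamma^{j}[a_{j}]\ :\ a_{j}\in\mathbb{L}\Big\}
\]
is a cyclic algebra over $\Q(i)$, whose reduced norm is the determinant. Wedderburn's criterion \cite[\S14]{Lam} states that such an algebra is a division algebra when none of $\gamma,\ldots,\gamma^{n-1}$ is a norm. Therefore $\det$ maps $\mathcal{D}\setminus\{0\}$ into $\Q(i)\setminus\{0\}$.

The matrices $[a]$ span the complex diagonal matrices over $\R$, so $\mathcal{D}$ spans all complex $n\times n$ matrices over $\R$. It is closed under taking adjoints, because $\Gamma^{\ast}=\Gamma^{-1}$ and $[a]^{\ast}=[\bar{a}]$. Hence $\mathcal{D}$ contains a real basis of $\Herm(n)$. In this basis, $\det$ takes non-zero rational values at all non-zero rational points, and in particular it has rational coefficients. Multiplying the basis by a suitable integer clears the denominators, and its integer span is the required lattice.
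\end{proof}

\end{document}
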